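\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\bb}{\bm{\beta}}

\begin{document}
\title{Fair Regression with Many Poisoned Points and Many Groups: Exact Attacks and Optimal Efficient Defenses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimax game of Jin and Lai, in which an attacker inserts data to increase the mean-squared error of a linear model plus $\lambda$ times its group fairness gap. Their main theorem gives the best attack with one point and two groups. We give the best attack with any number $k$ of points and any number $K$ of groups: it is one of at most $16K(K-1)$ explicit candidates, whatever the value of $k$. We then determine how well an efficient defender can do. For fixed $K$, the game can be solved globally in polynomial time, including on instances where the earlier optimality conditions have no solution. For unrestricted $K$, a convex program is within a factor $1+\lambda$ of the optimum, and every smaller constant factor is NP-hard. For groups of equal size, we find the exact approximation threshold for every attack budget. When a fixed fraction of the data is poisoned, there is a polynomial-time approximation scheme.
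\end{abstract}

\section{Introduction}\label{sec:intro}
Regression models inform decisions on credit, admission and medical care, and their errors can fall unevenly on different parts of the population. A common remedy is to ask for similar prediction errors in all groups \cite{chi,khalili}. At the same time, training data often come from sources that an attacker can influence, and crafted samples can damage both accuracy and fairness \cite{jagielski,solans,chang}. A fair model should therefore be designed with the attacker in mind.

Jin and Lai \cite{jinlai} formulated this task as a minimax game. The defender chooses a regression coefficient, the attacker inserts one point of bounded energy into one of two groups, and the payoff is the mean-squared error (MSE) plus $\lambda$ times the gap between the group errors. Their Theorem~1 expresses the worst-case payoff as the largest of four quadratic functions and identifies the best attack. For the defender, they give sufficient conditions for global optimality.

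In practice, an attacker can insert many points, and sensitive attributes define many groups. Two difficulties then arise. First, each inserted point changes the size of its group, so the effects of the points do not add up, and repeating a single point can be strictly suboptimal. Second, the defender faces a nonsmooth nonconvex problem. We show that even with one point and two groups, its solution need not have a Lagrangian certificate. In this paper, we address both difficulties for $k$ points and $K$ groups.

For the maximization problem, we obtain an exact solution with no assumption on the data or the parameters (Theorem~\ref{thm:attack}). The best attack raises the error of one group and holds down the error of another. The division of the budget is read off from a polynomial of degree at most four. The case $k=1$, $K=2$ is the theorem of \cite{jinlai}.

For the minimization problem, we give a global polynomial-time algorithm for every fixed $K$ (Theorem~\ref{thm:fixed}). When $K$ is part of the input, we prove matching upper and lower bounds (Theorems~\ref{thm:alg} and~\ref{thm:hard}). Unless $\mathrm{P}=\mathrm{NP}$, the infimum of the approximation ratios attainable in polynomial time is
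\begin{itemize}
\item $1+\lambda$ for general data, already with one inserted point;
\item the explicit number $\alpha(\lambda,M,k)$ in \eqref{eq:alpha}, when every group has $M$ samples;
\item $1$, when $k$ is at least a fixed fraction of the sample size.
\end{itemize}
For example, for $\lambda=1$ and large groups with $k=\kappa M$, the threshold tends to $1+1/(1+\kappa)$. Thus a larger budget makes the best defense easier to approximate. The reason is that the nonconvexity comes only from the smallest group error, and a strong attacker can push that error close to zero whatever the defender does.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:multi} solves the attacker's problem, and the defender's problem for fixed $K$. Section~\ref{sec:many} treats many groups. Section~\ref{sec:num} gives examples and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

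\section{Related work}\label{sec:related}
\noindent\textbf{Poisoning of regression and of fair models.} Attacks on ordinary linear regression are designed in \cite{jagielski,li}. Attacks on fair classifiers appear in \cite{solans,chang}, and \cite{konstantinov} studies statistical limits of fair learning from corrupted data. The closest work is \cite{jinlai}. We take from it the game, the energy constraint, and the observation that an inserted point should have either the largest possible residual or zero residual. That paper also studies rank-one changes to the feature matrix, which we do not consider.

\noindent\textbf{Balancing group errors.} Without an attacker, \cite{khalili} solves the equalized-loss problem globally for two groups, assuming that neither group is the disadvantaged one at its own best model. Bounding or minimizing the largest group error is a known convex alternative \cite{agarwal,diana,manoj}. Our convex program is a robust version of that idea. What is new here is its comparison with the gap objective, and the proof that the resulting ratios are optimal.

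\noindent\textbf{Computational tools.} For fixed $K$ we use Bienstock's algorithm for quadratic programs with few constraints \cite{bienstock}, which builds on \cite{barvinok,gp}. Our lower bound starts from Smooth Label Cover \cite{khot,grsw}. Encoding labels by basis vectors, imposing linear consistency equations and decoding from large coordinates follows \cite{grsw,brs}.

\section{Attack with multiple adversarial data points}\label{sec:multi}
\subsection{Problem formulation}
The clean dataset has $n$ samples with features in $\mathbb{R}^p$, divided into $K\ge2$ groups. Group $g$ has $n_g\ge1$ samples, feature matrix $\bm{X}_g$ and response vector $\bm{y}_g$. An \emph{attack} inserts $k\ge1$ points $(\bm{x},y)$, each in a group of the attacker's choice and each subject to the energy constraint $\|[\bm{x}^T,y]\|_2\le\eta$, where $\eta>0$. We write $N=n+k$.

For a coefficient $\bb$, let $f$ be the MSE on all $N$ points and let $\ell_g$ be the MSE on group $g$ after the attack. Given a trade-off parameter $\lambda>0$, the objective function and the minimax problem are
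\begin{equation}\label{eq:game}
L=f+\lambda\Big(\max_g\ell_g-\min_g\ell_g\Big),\qquad
\Phi(\bb)=\max_{\text{attacks}}L,\qquad \Phi^*=\min_{\bb}\Phi(\bb).
\end{equation}
For $K=2$ and $k=1$, this is the problem in \cite[Sec.~III]{jinlai}. We use the following functions of $\bb$:
\[
R_g=\|\bm{y}_g-\bm{X}_g\bb\|_2^2,\quad R=\sum_gR_g,\quad r_g=\frac{R_g}{n_g},\quad s=\eta^2(1+\|\bb\|_2^2),\quad P_g=n_gs-R_g.
\]
With $\bm{b}=[\bb^T,-1]^T$, the point $\bm{z}^*=\eta\bm{b}/\|\bm{b}\|_2$ is feasible and has squared residual $s$. Inserting it $k$ times shows that
\begin{equation}\label{eq:coercive}
\Phi(\bb)\ge k\eta^2(1+\|\bb\|_2^2)/N .
\end{equation}
Since $\Phi$ is continuous, $\Phi^*$ is attained and positive.

In statements on running time, the data are rational and $k$ is written in unary. An algorithm has \emph{ratio} $C$ if its output satisfies $\Phi(\bb)\le C\Phi^*$.

\subsection{Proposed method}
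We first find the best attack for a given $\bb$, and then use its structure to minimize over $\bb$.

\noindent\textbf{Maximization Problem}\\
Let $\mathcal{I}$ be the set of tuples $\nu=(a,c,i,j,\omega)$ in which $a\ne c$ are groups, $j\in\{0,\dots,k\}$, $\omega\in\{0,1\}$, and either $i=k-j$, or $i=0$ and $K\ge3$. The attack $\nu$ inserts $i$ copies of $\bm{z}^*$ into group $a$, $j$ copies of $\omega\bm{z}^*$ into group $c$, and $k-i-j$ copies of $\bm{z}^*$ into any third group. Under this attack, $f+\lambda(\ell_a-\ell_c)$ equals the quadratic function
\begin{equation}\label{eq:Q}
Q_\nu(\bb)=\frac{R+(k-j+\omega j)s}{N}+\lambda\left[\frac{R_a+is}{n_a+i}-\frac{R_c+\omega js}{n_c+j}\right].
\end{equation}

\begin{thm}\label{thm:attack}
For all $k\ge1$, $K\ge2$ and $\bb$, the following hold.
\begin{enumerate}
\item $\Phi(\bb)=\max_{\nu\in\mathcal{I}}Q_\nu(\bb)$, and every maximizing $\nu$ is an optimal attack.
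\item Let $\chi_a=0$ if $K\ge3$ and $P_a<0$, and let $\chi_a=1$ otherwise. For given $(a,c,\omega)$, the maximum of $Q_\nu$ is attained at $i=\chi_a(k-j)$, where $j$ is $0$, $k$, or the floor or ceiling of a root in $[0,k]$ of
\begin{equation}\label{eq:D}
D(x)=\lambda(R_c-\omega n_cs)(n_a+k-x)^2-\lambda\chi_aP_a(n_c+x)^2-\frac{(1-\omega)s}{N}(n_a+k-x)^2(n_c+x)^2 .
\end{equation}
If $D\equiv0$, then $j=0$ suffices. Hence at most $16K(K-1)$ attacks need to be compared.
\item Suppose that $P_g\ge0$ for all $g$. This holds for every $\bb$ if the clean samples obey the energy constraint. Then, for given $(a,c)$, the maximum is attained at $\omega=0$, $i=k-j$ and the smallest $j\in\{0,\dots,k-1\}$ with
\begin{equation}\label{eq:stop}
\frac{\lambda R_c}{(n_c+j)(n_c+j+1)}\le\frac{s}{N}+\frac{\lambda P_a}{(n_a+k-j)(n_a+k-j-1)},
\end{equation}
or at $j=k$ if there is no such $j$.
\end{enumerate}
\end{thm}
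\begin{IEEEproof}
See Appendix~\ref{app:attack}.
\end{IEEEproof}

\begin{rmk}\label{rmk:recover}
Let $K=2$ and $k=1$, and maximize \eqref{eq:Q} over $\omega$. The choices $(a,c,j)=(1,2,0)$, $(1,2,1)$, $(2,1,1)$ and $(2,1,0)$ give the functions $g_1$, $g_2$, $h_1$ and $h_2$ of \cite[Thm.~1]{jinlai}. For $k\ge2$, the best attack may divide its points between groups. In \eqref{eq:stop}, the left side is the gain from one more perfectly fitted point in group $c$, and the right side is the cost of taking that point from group $a$.
\end{rmk}

\noindent\textbf{Minimization Problem}\\
The case analysis in \cite{jinlai} searches for the following \emph{certificate}. It consists of a piece $q\in\{g_1,g_2,h_1,h_2\}$, a point $\hat{\bb}$ with $q(\hat{\bb})=\Phi(\hat{\bb})$, and multipliers $\mu_{q'}\ge0$ for the other three pieces. The Lagrangian $q-\sum_{q'}\mu_{q'}(q-q')$ must be convex, stationary at $\hat{\bb}$, and equal to $q$ at $\hat{\bb}$. This search can fail.

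\begin{prop}\label{prop:nocert}
Let $K=2$, $k=p=1$, $\eta=1$ and $\lambda=2$. Let the two groups consist of the single samples $(x,y)=(3/4,1)$ and $(1/4,1)$. This instance satisfies the assumption $\eta\ge\eta_{\min}$ of \cite[Prop.~2]{jinlai}, but none of the four pieces has a certificate.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:nocert}.
\end{IEEEproof}

We therefore avoid duality. The number of pieces $Q_\nu$ grows with $k$, but all of them are linear in the $K+1$ quantities $s,R_1,\dots,R_K$. We cover the space of these quantities by simplices on which one piece dominates. Each simplex gives a quadratic program with only $K+3$ constraints.

\begin{thm}\label{thm:fixed}
For every fixed $K$, there is an algorithm with ratio $1+\epsilon$ for \eqref{eq:game} whose running time is polynomial in the input size and $\log(1/\epsilon)$. Here $p$, $k$, $\lambda$ and $\eta$ are part of the input.
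\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

\section{Defense with many groups}\label{sec:many}
The degree of the polynomial in Theorem~\ref{thm:fixed} depends on $K$. In this section, $K$ is part of the input. We first construct a convex defense, and then show that its guarantees cannot be improved.

\noindent\textbf{Transformation of the minimax problem}\\
Dropping the term $\min_g\ell_g$ from $L$ leads to
\begin{equation}\label{eq:Psi}
\Psi(\bb)=\frac{R+ks}{N}+\lambda T,\qquad T=\max_g\max\left\{r_g,\frac{R_g+ks}{n_g+k}\right\}.
\end{equation}
This is a maximum of $2K$ convex quadratic functions. To compare it with $\Phi$ for groups of a common size $M$, put $\varphi_j=j/(M+j)$ and define
\begin{equation}\label{eq:alpha}
U(t)=1+\lambda+\lambda\varphi_kt,\qquad V(t)=1+\lambda\max_{j=0,\dots,k}(\varphi_{k-j}t+\varphi_j),\qquad
\alpha(\lambda,M,k)=\sup_{t\ge0}\frac{U(t)}{V(t)} .
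\end{equation}
Using $t=0$ on one side, and $U\le V+\lambda$ and $V\ge1$ on the other, we have
\begin{equation}\label{eq:crude}
1+\frac{\lambda}{1+(1+\lambda)k/M}\le\alpha(\lambda,M,k)\le1+\lambda .
\end{equation}

\begin{prop}\label{prop:compare}
For every $\bb$, we have $\Phi\le\Psi$ and the following bounds.
\begin{enumerate}
\item $\Psi\le(1+\lambda)\Phi$.
\item If $K\ge3$, all groups have size $M$ and $\kappa=k/M$, then
$\Psi\le\alpha(\lambda,M,k)\left(1+\frac{\kappa}{K}\right)\left(1+\frac{1+\kappa}{\lambda K}\right)\Phi$.
\item If $K\ge3$ and $k\ge\kappa n/K$ for some $\kappa>0$, then
$\Phi\ge\left(1-\frac5\kappa-\frac{1+\kappa}{2\lambda K}\right)\Psi$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

Minimizing $\Psi$ when $K$ is large, and using Theorem~\ref{thm:fixed} otherwise, gives the following guarantees.

\begin{thm}\label{thm:alg}
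Fix $\lambda,\epsilon>0$. There are polynomial-time algorithms for \eqref{eq:game} with ratio
\begin{enumerate}
\item $1+\lambda+\epsilon$ on all instances;
\item $\alpha(\lambda,M,k)+\epsilon$ on instances whose groups have a common size $M$;
\item $\kappa/(\kappa-5)+\epsilon$ on instances with $k\ge\kappa n/K$, for any fixed $\kappa>5$;
\item $1+\epsilon$ on instances with $k\ge\rho n$, for any fixed $\rho>0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

\noindent\textbf{Optimality of the defense}\\
The lower bound rests on the difficulty of making many residuals comparable in size, even when they can all be made equal.

\begin{lem}\label{lem:flat}
Fix rationals $0<\delta<1<C$. Given affine functions $A_1,\dots,A_q$ on $\mathbb{R}^p$ with integer coefficients, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: some $\bm{w}\in\{0,1\}^p$ has $|A_l(\bm{w})|=1$ for all $l$.
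\item NO: no $\bm{w}\in\mathbb{R}^p$ has $\delta\le|A_l(\bm{w})|\le C$ for all $l$.
\end{itemize}
This holds even if the norm of each coefficient vector is bounded by a constant that depends only on $\delta$ and $C$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:flat}.
\end{IEEEproof}

\begin{thm}\label{thm:hard}
Fix rationals $\lambda,\eta,\epsilon>0$ and an integer $k\ge1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for \eqref{eq:game} has ratio
\begin{enumerate}
\item $1+\lambda-\epsilon$, even when the groups have equal sizes and all clean samples obey the energy constraint;
\item $\alpha(\lambda,M,k)-\epsilon$ on instances whose groups all have size $M$, for any fixed $M\ge1$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:hard}.
\end{IEEEproof}

Thus $1+\lambda$ and $\alpha(\lambda,M,k)$ are exact thresholds. The latter has a closed form for one inserted point and in the limit of large groups.

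\begin{prop}\label{prop:closed}
We have $\alpha(\lambda,M,1)=1+\frac{\lambda(M+1)}{M+1+\lambda}$. For general $k$, let $\kappa=k/M$ and $\theta=\lambda/(1+\lambda)$, and put $\alpha_\infty(\lambda,\kappa)=1/(1-\Delta)$, where $\Delta$ is the positive root of
\begin{equation}\label{eq:Delta}
\kappa(\kappa+2)\Delta^2+(1-\theta\kappa)\Delta-\theta=0 .
\end{equation}
Then $\alpha_\infty(\lambda,\kappa)\le\alpha(\lambda,M,k)\le\left(1+\frac1M+\frac1k\right)\alpha_\infty(\lambda,\kappa)$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:closed}.
\end{IEEEproof}

\begin{rmk}\label{rmk:unequal}
Consider groups of arbitrary sizes with $k\ge\kappa n/K$, where $\kappa>0$ is rational. For fixed $\lambda$, Theorems~\ref{thm:alg} and~\ref{thm:hard} together with \eqref{eq:crude} show that the threshold is $1+\Theta(1/(1+\kappa))$. We do not determine its exact value for this class.
\end{rmk}

\section{Numerical Results}\label{sec:num}
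We illustrate the results by evaluating the formulas above. No simulation is involved.

\subsection{Attack with multiple adversarial data points}
Let each of two groups consist of the sample $(x,y)=(0,1)$, and take $\beta=\eta=1$, $k=2$ and $\lambda=3$. Then $s=2$ and $R_1=R_2=1$. For $\omega=0$ and $j=0,1,2$, formula \eqref{eq:Q} gives $3.5$, $4$ and $2.5$. The best attack inserts a badly fitted point into one group and a perfectly fitted point into the other, and has value $4$. Every attack confined to one group has value at most $3.5$.

\subsection{Defense with many groups}
Table~\ref{tab} lists the large-group threshold. For $\lambda=1$, equation \eqref{eq:Delta} gives $\Delta=1/(2+\kappa)$, so $\alpha_\infty=1+1/(1+\kappa)$.

\begin{table}[h]
\centering
\caption{The threshold $\alpha_\infty(\lambda,\kappa)$, to two decimals.}\label{tab}
\begin{tabular}{c|cccc}
 & $\kappa\to0$ & $\kappa=0.1$ & $\kappa=1$ & $\kappa=10$\\\hline
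$\lambda=0.2$ & 1.20 & 1.20 & 1.16 & 1.04\\
$\lambda=1$ & 2.00 & 1.91 & 1.50 & 1.09\\
$\lambda=4$ & 5.00 & 3.90 & 1.94 & 1.13
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
We have found the optimal insertion attack on fairness-aware linear regression for any number of points and groups, and have solved the defender's problem globally for any fixed number of groups. For many groups, we have determined the best polynomial-time approximation ratio, both in general and, for equal group sizes, as a function of the attack budget. The exact dependence on the budget for unequal sizes (Remark~\ref{rmk:unequal}) is left open.

\appendices
\section{Proof of Theorem~\ref{thm:attack}}\label{app:attack}
\textbf{Part 1.} A point $\bm{z}=[\bm{x}^T,y]^T$ with $\|\bm{z}\|_2\le\eta$ has squared residual $(\bm{z}^T\bm{b})^2\in[0,s]$ by the Cauchy--Schwarz inequality. Suppose an attack inserts $k_g$ points into group $g$, with total squared residual $u_g\in[0,k_gs]$. Then $L=\max_{a\ne c}L_{a,c}$, where
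\[
L_{a,c}=\frac{R+\sum_gu_g}{N}+\lambda\left[\frac{R_a+u_a}{n_a+k_a}-\frac{R_c+u_c}{n_c+k_c}\right].
\]
This is increasing in $u_g$ for $g\ne c$ and affine in $u_c$. It is therefore at most the expression \eqref{eq:Q} with $i=k_a$, $j=k_c$ and some $\omega\in\{0,1\}$.

If $K=2$, then $i=k-j$. If $K\ge3$, then $0\le i\le k-j$, and \eqref{eq:Q} depends on $i$ only through
\[
\frac{R_a+is}{n_a+i}=s-\frac{P_a}{n_a+i}.
\]
In both cases $i=\chi_a(k-j)$ is a best choice. Hence $\Phi\le\max_{\nu\in\mathcal{I}}Q_\nu$. Conversely, each attack $\nu$ is feasible and has $L\ge L_{a,c}=Q_\nu$.

\textbf{Part 2.} Substitute $j=x$ and $i=\chi_a(k-x)$ in \eqref{eq:Q}, and call the resulting function of the real variable $x\in[0,k]$ $q(x)$. Then
\[
q'(x)=\frac{\lambda(R_c-\omega n_cs)}{(n_c+x)^2}-\frac{\lambda\chi_aP_a}{(n_a+k-x)^2}-\frac{(1-\omega)s}{N}
=\frac{D(x)}{(n_a+k-x)^2(n_c+x)^2}.
\]
If $D\equiv0$, then $q$ is constant. Otherwise, suppose that $j$ maximizes $q$ over the integers and $0<j<k$. Since $q(j)\ge q(j\pm1)$, the maximum of $q$ on $[j-1,j+1]$ is attained at an interior point $x$. Thus $D(x)=0$ and $j\in\{\lfloor x\rfloor,\lceil x\rceil\}$. The degree of $D$ is at most four for $\omega=0$ and at most two for $\omega=1$. This gives at most $10+6$ candidates for each ordered pair $(a,c)$.

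\textbf{Part 3.} If the clean samples obey the energy constraint, each has squared residual at most $s$, so $P_g\ge0$. Now assume that all $P_g\ge0$, so that $\chi_a=1$. For $\omega=1$, we have $R_c-n_cs=-P_c\le0$ and hence $q'\le0$. The best choice is then $j=0$, where \eqref{eq:Q} does not depend on $\omega$. So $\omega=0$ suffices. For $\omega=0$, the difference $q(j+1)-q(j)$ is the left side of \eqref{eq:stop} minus its right side. It is nonincreasing in $j$, which proves the claim.

\section{Proof of Proposition~\ref{prop:nocert}}\label{app:nocert}
For this instance, the quantity in \cite[Prop.~2]{jinlai} is $\eta_{\min}^2=\frac32\cdot\frac9{16}<1$. We have $R_1=(1-3\beta/4)^2$, $R_2=(1-\beta/4)^2$ and $s=1+\beta^2$. By Remark~\ref{rmk:recover},
\begin{align*}
3g_1&=4(R_1+s)-5R_2, & 3h_2&=4(R_2+s)-5R_1=3+\tfrac{11}{2}\beta+\tfrac{23}{16}\beta^2,\\
3g_2&=7R_1-2R_2, & 3h_1&=7R_2-2R_1=5-\tfrac12\beta-\tfrac{11}{16}\beta^2 .
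\end{align*}
If $\beta\le0$, then $R_1\ge R_2\ge1$ and $3g_2\ge5$. If $0\le\beta\le0.3$, then $3h_1>4.78$. If $\beta\ge0.3$, then $3h_2>4.77$. Hence $3\Phi^*>4.77$.

Now let $\beta$ be random, equal to $0$ with probability $37/41$ and to $2$ with probability $4/41$. Then $\mathbb{E}R_1=\mathbb{E}R_2=38/41$ and $\mathbb{E}s=57/41$, so all four pieces have expectation $190/123$. Every Lagrangian $q-\sum_{q'}\mu_{q'}(q-q')$ therefore has this expectation too. But the Lagrangian of a certificate is minimized at $\hat\beta$, so it is everywhere at least $q(\hat\beta)\ge\Phi^*$. This would give $3\Phi^*\le190/41<4.64$, a contradiction.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
We use the following result \cite[Thm.~1.3]{bienstock}. Consider $\min\{q_0(\bm{x}):q_l(\bm{x})\le0,\ 1\le l\le m\}$, where $m$ is fixed, all $q_l$ are rational quadratics, and at least one constraint is strictly convex. Given $0<\epsilon'<1$, one can either prove infeasibility, or find $\hat{\bm{x}}$ such that $q_l(\hat{\bm{x}})\le\epsilon'$ for $1\le l\le m$ and $q_0(\hat{\bm{x}})\le q_0(\bm{x})+\epsilon'$ for every feasible $\bm{x}$. The time is polynomial in the input size and $\log(1/\epsilon')$.

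Put $d=K+1$ and $\bm{\psi}(\bb)=(s,R_1,\dots,R_K)$. By \eqref{eq:Q}, $Q_\nu=\Lambda_\nu\circ\bm{\psi}$ for rational linear forms $\Lambda_\nu$ on $\mathbb{R}^d$. There are at most $4K^2(k+1)$ of them. By \eqref{eq:coercive}, a minimizer $\bb^*$ satisfies $\|\bb^*\|_2^2\le B:=N\Phi(\bm{0})/(k\eta^2)$. Compute $W>0$ such that $\bm{\psi}$ maps this ball into $[0,W]^d$, and compute a bound $H$ for all $|\Lambda_\mu-\Lambda_\nu|$ on this box. Both numbers have polynomial bit size.

The polytopes
\[
\mathcal{P}_\nu=\{\bm{v}\in[0,W]^d:\Lambda_\nu(\bm{v})\ge\Lambda_\mu(\bm{v})\text{ for all }\mu\in\mathcal{I}\}
\]
cover the box. So do the full-dimensional ones among them, since their union is closed and dense. Each of these is the union of the $d$-simplices spanned by its vertices. As $d$ is fixed, all vertices and all such simplices can be listed in polynomial time.

For each simplex of each $\mathcal{P}_\nu$, let $\bm{v}_0,\dots,\bm{v}_d$ be its vertices and let the affine functions $\vartheta_0,\dots,\vartheta_d$ be its barycentric coordinates. Apply the quoted algorithm to
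\[
\min_{\bb}\ Q_\nu(\bb)\quad\text{s.t.}\quad\|\bb\|_2^2\le B,\qquad\vartheta_l(\bm{\psi}(\bb))\ge0,\quad l=0,\dots,d .
\]
Among all outputs, return one with the smallest $\Phi$, which Theorem~\ref{thm:attack} lets us evaluate exactly.

Consider a simplex that contains $\bm{\psi}(\bb^*)$. Then $\bb^*$ is feasible and $Q_\nu(\bb^*)=\Phi^*$. The output $\hat{\bb}$ for this simplex has $Q_\nu(\hat{\bb})\le\Phi^*+\epsilon'$ and $\vartheta_l(\bm{\psi}(\hat{\bb}))\ge-\epsilon'$. Since $(\Lambda_\mu-\Lambda_\nu)(\bm{v}_l)\in[-H,0]$, every $\mu$ satisfies
\[
Q_\mu(\hat{\bb})-Q_\nu(\hat{\bb})=\sum_{l=0}^d\vartheta_l(\bm{\psi}(\hat{\bb}))\,(\Lambda_\mu-\Lambda_\nu)(\bm{v}_l)\le(d+1)H\epsilon' .
\]
Thus $\Phi(\hat{\bb})\le\Phi^*+(1+(d+1)H)\epsilon'$. Choose $\epsilon'$ so that the last term is at most $\epsilon k\eta^2/N$, which is at most $\epsilon\Phi^*$ by \eqref{eq:coercive}.

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
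Under any attack, $f\le(R+ks)/N$. Also $\ell_g\le(R_g+k_gs)/(n_g+k_g)\le T$, since the middle term is monotone in $k_g\in[0,k]$. Hence $\Phi\le\Psi$.

\textbf{Part 1.} Let group $a$ attain $T$. Insert $k$ copies of $\bm{z}^*$ into another group if $T=r_a$, and into $a$ otherwise. For this attack, $f+\lambda\max_g\ell_g=\Psi$. Since $f$ is a weighted average of the $\ell_g$, we have $\min_g\ell_g\le f\le L$. Therefore
\[
\Psi=L+\lambda\min_g\ell_g\le(1+\lambda)L\le(1+\lambda)\Phi .
\]

\textbf{Part 2.} Let $\bar r=R/n$, $r_{\max}=\max_gr_g$ and $\tau=\max\{s-r_{\max},0\}$. The quantity $(R_g+is)/(M+i)=r_g+\varphi_i(s-r_g)$ increases with $r_g$, so $T=r_{\max}+\varphi_k\tau$. Define
\begin{align*}
\hat U&=\bar r+\lambda T=\lambda(r_{\max}-\bar r)+(1+\lambda)\bar r+\lambda\varphi_k\tau,\\
\hat V&=\lambda(r_{\max}-\bar r)+\bar r+\lambda\max_j(\varphi_{k-j}\tau+\varphi_j\bar r).
\end{align*}
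If $\bar r>0$, these are $\bar rU(\tau/\bar r)$ and $\bar rV(\tau/\bar r)$ plus the same nonnegative term. If $\bar r=0$, they are equal. Since $\alpha\ge1$, in both cases $\hat U\le\alpha\hat V$.

Choose $a\ne c$ with $r_a=r_{\max}$ and $r_c=\min_gr_g\le\bar r$. Take $\omega=0$, with $i=k-j$ if $s\ge r_{\max}$ and $i=0$ otherwise. For every $j$, \eqref{eq:Q} gives
\[
\Phi\ge\frac nN\bar r+\lambda\big[r_{\max}+\varphi_{k-j}\tau-(1-\varphi_j)\bar r\big].
\]
The bracket is nonnegative, so $\Phi\ge(n/N)\hat V=\hat V/(1+\kappa/K)$. Finally, $ks\le(M+k)T$ by \eqref{eq:Psi}, and $\lambda T\le\hat U$. Hence
\[
\Psi\le\hat U+\frac{ks}{N}\le\hat U+\frac{1+\kappa}{K}T\le\left(1+\frac{1+\kappa}{\lambda K}\right)\hat U .
\]
Combining the three bounds proves the claim.

\textbf{Part 3.} Put $m=n/K$, $j=\lfloor\kappa m/2\rfloor$ and $\omega=0$, so that $k-j\ge\kappa m/2$. A smallest group has at most $m$ samples. Hence $T\ge ks/(m+k)\ge\kappa s/(1+\kappa)$, and
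\[
\frac{js}{N}\le\frac{\kappa s}{2K}\le\frac{1+\kappa}{2K}T .
\]
If $T=r_a$ for some group $a$, use that group with $i=0$, so that $\ell_a=T$. Otherwise $T$ is a weighted average of $s$ and some $r_g<T$, so $T\le s$. In that case, let $a$ be a smallest group and let $i=k-j$, so that $\ell_a\ge is/(m+i)\ge\kappa T/(\kappa+2)$. In both cases $\ell_a\ge(1-2/\kappa)T$.

Let $c$ be a smallest group other than $a$. Then $n_c\le n/(K-1)\le3m/2$, and
\[
\ell_c=\frac{n_cr_c}{n_c+j}\le\frac{n_cT}{j+1}\le\frac{3T}{\kappa}.
\]
Substituting into \eqref{eq:Q} gives $\Phi\ge\Psi-\lambda T\left(\frac5\kappa+\frac{1+\kappa}{2\lambda K}\right)$. The claim follows from $\lambda T\le\Psi$.

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
The function $\Psi$ is convex and satisfies the lower bound \eqref{eq:coercive}. Its minimizers thus lie in a computable ball, and its minimum is at least $k\eta^2/N$. The ellipsoid method minimizes a convex function, given by an evaluation oracle, over a ball to any additive accuracy in polynomial time \cite{gls}. So for any fixed $\epsilon'>0$ we can find $\hat{\bb}$ with $\Psi(\hat{\bb})\le(1+\epsilon')\min\Psi$. If $\Psi\le C\Phi$ everywhere, then $\Phi(\hat{\bb})\le\Psi(\hat{\bb})\le(1+\epsilon')C\Phi^*$.

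Claim 1) now follows from Proposition~\ref{prop:compare}, part 1. For claim 3), the factor $C$ given by part 3 tends to $\kappa/(\kappa-5)$ as $K\to\infty$. We use $\hat{\bb}$ when $K$ exceeds a constant depending on $\lambda,\kappa,\epsilon$, and Theorem~\ref{thm:fixed} otherwise.

By claim 3), there is a constant $\kappa_0$, depending on $\epsilon$, such that ratio $1+\epsilon$ is attainable whenever $k\ge\kappa_0n/K$. It remains to prove claims 2) and 4) when $k<\kappa_0n/K$. For claim 4), this forces $K<\kappa_0/\rho$, and Theorem~\ref{thm:fixed} applies. For claim 2), it means $k/M<\kappa_0$. The two extra factors in Proposition~\ref{prop:compare}, part 2, then tend to $1$ as $K\to\infty$, uniformly in $M$ and $k$. Since $1\le\alpha\le1+\lambda$, we can again use $\hat{\bb}$ for $K$ above a constant and Theorem~\ref{thm:fixed} otherwise.

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
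A Smooth Label Cover instance consists of a regular graph, finite label sets $\Sigma$ and $\Sigma'$, and maps $\pi_{eu},\pi_{ev}:\Sigma\to\Sigma'$ for each edge $e=(u,v)$. A labeling of the vertices by $\Sigma$ satisfies $e$ if the labels of $u$ and $v$ have the same image. We use the following theorem of \cite{grsw}, as stated in \cite[Thm.~2.1]{brs}. For all $\zeta,\gamma>0$, there are label sets of constant size for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a $\zeta$ fraction. Moreover, for every vertex $v$, distinct $x,x'\in\Sigma$ and a uniformly random edge $e$ at $v$,
\begin{equation}\label{eq:smooth}
\Pr[\pi_{ev}(x)=\pi_{ev}(x')]\le\gamma .
\end{equation}
We choose
\[
\xi=\frac{\delta^2}{128C},\qquad\gamma=\frac{\delta^2}{128C^2},\qquad\zeta=\frac{\xi^2}{2C^2},\qquad H=\left\lceil\frac{4(C+1)}{\delta}\right\rceil .
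\]
The vector $\bm{w}$ has a block $\bm{w}_v\in\mathbb{R}^\Sigma$ for each vertex $v$. The affine functions are
\begin{itemize}
\item $\bm{\sigma}^T\bm{w}_v$, for every vertex $v$ and every $\bm{\sigma}\in\{-1,1\}^\Sigma$;
\item $1+HE_{e,y}(\bm{w})$, for every edge $e=(u,v)$ and every $y\in\Sigma'$, where
\[
E_{e,y}(\bm{w})=\sum_{x\in\pi_{eu}^{-1}(y)}w_u(x)-\sum_{x\in\pi_{ev}^{-1}(y)}w_v(x).
\]
\end{itemize}
There are polynomially many of them, and their coefficient vectors have bounded norm.

\textbf{Completeness.} If a labeling satisfies all edges, let $\bm{w}_v$ be the basis vector of the label of $v$. Then $\bm{\sigma}^T\bm{w}_v=\pm1$ and $E_{e,y}=0$, so we are in the YES case.

\textbf{Soundness.} Suppose that all the functions have absolute value in $[\delta,C]$ at some $\bm{w}$. We construct a labeling that satisfies at least a $\zeta$ fraction of the edges.

First, $|E_{e,y}|\le(C+1)/H\le\delta/4$. Taking $\bm{\sigma}$ to be the sign pattern of $\bm{w}_v$ gives $\|\bm{w}_v\|_1\le C$. Choosing the signs one at a time, so that each new term opposes the current partial sum, gives a $\bm{\sigma}$ with $|\bm{\sigma}^T\bm{w}_v|\le\|\bm{w}_v\|_\infty$. Hence some label $x_v$ has $|w_v(x_v)|\ge\delta$. The list $S_v=\{x:|w_v(x)|\ge\xi\}$ contains $x_v$ and has at most $C/\xi$ elements.

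Pick a uniformly random edge $e$ with a uniformly random orientation $(u,v)$. Conditioned on $u$, the edge is uniform among those at $u$, and likewise for $v$. Define
\[
Z_1=\sum_{x\ne x_u:\ \pi_{eu}(x)=\pi_{eu}(x_u)}|w_u(x)|,\qquad
Z_2=\sum_{y\in\Sigma'}\Big(\sum_{x\in\pi_{ev}^{-1}(y)\setminus S_v}|w_v(x)|\Big)^2 .
\]
By \eqref{eq:smooth}, $\mathbb{E}Z_1\le\gamma C\le\delta/16$. Expanding the squares and separating the diagonal terms gives $\mathbb{E}Z_2\le\xi C+\gamma C^2=\delta^2/64$. By Markov's inequality, with probability at least $1/2$ we have both $Z_1<\delta/4$ and $Z_2<\delta^2/16$.

For such an edge, put $y=\pi_{eu}(x_u)$. The sum of $w_u$ over $\pi_{eu}^{-1}(y)$ exceeds $3\delta/4$ in absolute value. Since $|E_{e,y}|\le\delta/4$, the sum of $w_v$ over $\pi_{ev}^{-1}(y)$ exceeds $\delta/2$ in absolute value. Labels outside $S_v$ contribute less than $\delta/4$ to it. So some $x\in S_v$ has $\pi_{ev}(x)=\pi_{eu}(x_u)$.

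Now label each vertex independently and uniformly from its list. Each such edge is satisfied with probability at least $(\xi/C)^2$. The expected fraction of satisfied edges is therefore at least $\xi^2/(2C^2)=\zeta$, as required.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Take an instance $A_l(\bm{w})=d_l-\bm{u}_l^T\bm{w}$, $l=1,\dots,q$, of Lemma~\ref{lem:flat}. The constants $\delta$ and $C$, a rational $\bar y\in(0,\eta]$ and integers $B,M\ge1$ are specified below. Let $K=\lceil q/\delta\rceil+2$. For $l\le q$, group $l$ consists of $M$ copies of $(\bar yB\bm{u}_l,\bar yd_l)$. Each of the other $K-q\ge2$ groups, called reference groups, consists of $M$ copies of $(\bm{0},\bar y)$.

Put $\bm{w}=B\bb$ and $t=\eta^2/\bar y^2-1\ge0$, and measure all squared errors in units of $\bar y^2$. Then $r_l=A_l(\bm{w})^2$ for $l\le q$, the reference groups have $r_g=1$, and $s=(1+t)(1+\|\bm{w}\|_2^2/B^2)$.

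\textbf{YES case.} At the given $\bm{w}\in\{0,1\}^p$, all $r_g$ equal $1$ and $1\le s\le1+t'$, where $t'=t+(1+t)p/B^2$. By Theorem~\ref{thm:attack}, part 3, we may take $\omega=0$ and $i=k-j$. The bracket in \eqref{eq:Q} then equals $\varphi_{k-j}(s-1)+\varphi_j$, and the first term is at most $(n+ks)/N$. Hence
\begin{equation}\label{eq:yes}
\Phi^*\le V(t')+kt'/N .
\end{equation}

\textbf{NO case.} For any $\bb$, some $l\le q$ has $r_l<\delta^2$ or $r_l>C^2$. Insert $k$ copies of $\bm{z}^*$ into one reference group. Its error becomes at least $1+\varphi_kt$, while another reference group keeps error $1$. The fairness gap is thus at least $\min\{1+\varphi_kt-\delta^2,\ C^2-1\}$. Every point outside the first $q$ groups has squared residual at least $1$, so $f\ge1-qM/N\ge1-\delta$. If $C^2\ge2+\varphi_kt$, we obtain
\begin{equation}\label{eq:no}
\Phi^*\ge U(t)-\delta-\lambda\delta^2 .
\end{equation}

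Since $\Phi$ can be evaluated exactly, an algorithm whose ratio is below the quotient of the bounds \eqref{eq:no} and \eqref{eq:yes} distinguishes the two cases. It remains to choose the parameters.

\textbf{Claim 1).} Take $C=2$ and $B=1$. Given $\delta$, choose a constant $\bar y$ so small that all samples obey the energy constraint. This is possible by the last statement of Lemma~\ref{lem:flat}. Let $M=\lceil k(1+t)(1+p)/\delta\rceil$, which is polynomial in the input size. Then $\varphi_k$, $\varphi_kt'$ and $kt'/N$ are all at most $\delta$. In particular, $C^2\ge2+\varphi_kt$. The quotient is at least
\[
\frac{1+\lambda-\delta-\lambda\delta^2}{1+2\lambda\delta+\delta},
\]
which exceeds $1+\lambda-\epsilon$ for a small enough constant $\delta$.

\textbf{Claim 2).} Here $M$ is given. The values of $t$ that arise from rational $\bar y$ are dense in $[0,\infty)$, so we can fix $\bar y$ with $U(t)/V(t)>\alpha(\lambda,M,k)-\epsilon/2$. Take an integer $C\ge\sqrt{2+t}$ and $B=\lceil p/\delta\rceil$. Then $t\le t'\le t+(1+t)\delta$ and $1/N\le\delta$. As $\delta\to0$, the quotient tends to $U(t)/V(t)$, uniformly over instances. It therefore exceeds $\alpha(\lambda,M,k)-\epsilon$ for a small enough constant $\delta$.

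\section{Proof of Proposition~\ref{prop:closed}}\label{app:closed}
For $k=1$, we have $V(t)=1+\lambda\max\{t,1\}/(M+1)$. So $U/V$ increases on $[0,1]$ and decreases afterwards. Its value at $t=1$ is the stated one.

For general $k$, write $x=j/M$ and $t=u^2$ with $u\ge0$. Then
\[
\varphi_{k-j}t+\varphi_j=G(x):=1+u^2-\frac{u^2}{1+\kappa-x}-\frac1{1+x}.
\]
Let $V_\infty=1+\lambda\max_{x\in[0,\kappa]}G(x)$. On this interval $|G'|\le\max\{1,t\}$, so $0\le V_\infty-V\le\lambda\max\{1,t\}/M$. The choices $j=0$ and $j=k$ give $V\ge\lambda\varphi_k\max\{1,t\}$. Hence
\[
1\le V_\infty/V\le1+\frac{1}{M\varphi_k}=1+\frac1M+\frac1k ,
\]
and it remains to show that $\sup_uU/V_\infty=\alpha_\infty$.

By the Cauchy--Schwarz inequality,
\[
V_\infty\le\bar V:=1+\lambda\left[1+u^2-\frac{(1+u)^2}{2+\kappa}\right].
\]
Equality holds when $x=(1+\kappa-u)/(1+u)$ lies in $[0,\kappa]$, that is, when $u\in J=[1/(1+\kappa),1+\kappa]$. To the left of $J$, the maximum of $G$ is at $x=\kappa$, so $V_\infty$ is constant and $U/V_\infty$ increases. To the right of $J$, it is at $x=0$, and $U/V_\infty=1+\lambda/(1+\lambda\varphi_ku^2)$ decreases. Therefore
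\[
\sup_{u\ge0}\frac{U}{V_\infty}=\sup_{u\in J}\frac{U}{\bar V}\le\sup_{u\ge0}\frac{U}{\bar V}\le\sup_{u\ge0}\frac{U}{V_\infty},
\]
and all these suprema are equal.

Let $0<\Delta<1$. Using $\varphi_k=\kappa/(1+\kappa)$, the inequality $(1-\Delta)U\le\bar V$ rearranges to
\[
\frac\Delta\theta+\frac{1+\Delta\kappa}{1+\kappa}u^2\ge\frac{(1+u)^2}{2+\kappa}.
\]
For $c_1,c_2>0$, the minimum of $(c_1+c_2u^2)/(1+u)^2$ over $u\ge0$ is $(1/c_1+1/c_2)^{-1}$. So the inequality holds for all $u\ge0$ if and only if
\[
\frac\theta\Delta+\frac{1+\kappa}{1+\Delta\kappa}\le2+\kappa .
\]
On $(0,1)$, the left side decreases from $+\infty$ to $\theta+1<2+\kappa$. The smallest admissible $\Delta$ thus gives equality, which is \eqref{eq:Delta}. Hence the supremum is $1/(1-\Delta)$.

\end{document}
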